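\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\re}{r_{\rm e}}
\newcommand{\dre}{\dot r_{\rm e}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\tu}{\tilde u}
\newcommand{\tv}{\tilde v}
\newcommand{\tr}{\tilde r}
\newcommand{\F}{\mathcal F}
\newcommand{\R}{\mathbb R}
\allowdisplaybreaks

\title{Exact Docking of Underactuated Surface Vessels from the Side:\\
A Necessary and Sufficient Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A vessel without sway actuation cannot, in general, hold both an offset
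point and the heading of a turning leader. To engage a latch, however, the
poses and velocities need to agree at only one instant, with no earlier
contact between the hulls. We determine when such exact docking from the
side is possible, for a follower with linear sway damping and a leader of
any hull whose motion is sufficiently smooth and is measured. The answer is
the sign of the sway defect, the sway acceleration that a docked follower
has relative to its berth. Under a nondegeneracy condition that every
turning leader meets, exact docking from a prescribed unobstructed
direction on one side is possible in a time window if and only if the
defect points to that side at some time in the window. Necessity holds for
all bounded inputs, even if the leader's future is known. Sufficiency is by
a causal law, from every state whose pose is connected to that direction
through free water. The last stage of the law is a local static feedback
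with a strict Lyapunov function. The earlier stages use pulses that are
bounded but obey no preassigned limit. In particular, two identical convex
ships can be docked exactly, flat side to flat side and abeam, if and only
if the leader turns. For an unpredictably perturbed steady turn, we show
that the acceleration needed in the last stage is of the same order as the
rate of change of the defect.
\end{abstract}

\section{Introduction}

\citet{kp} bring a vessel with surge force and yaw moment as its inputs to
a point fixed to a moving leader, exponentially. They also find a limit. If
the point is offset from the pivot point of a turning leader, the follower
can in general stay there only with a heading other than the leader's. Two
hulls that lie flush against each other have no room for a difference in
heading. This paper asks whether the follower can nevertheless be brought
to its berth with all six of its states matched.

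\paragraph{Exact docking.}
A recovery ends when a latch or a line takes the load. From then on the
connection supplies the sway force that the follower lacks. The follower's
own task is to arrive once, at the pose and the velocity of the berth,
without having struck the leader. We call this exact docking.

A follower that has docked and is not latched starts to drift sideways,
with an acceleration that its inputs cannot change. We call this
acceleration the sway defect. Read backward in time, the same drift is the
last part of the approach. If the defect points away from the leader, it
can brake a follower that skids toward the leader and stop it at the berth.
If it points toward the leader, the approach would have to come from inside
the leader's hull. If it vanishes, only damping is left to brake the skid,
and damping takes infinite time. The quantity that prevents the follower
from staying at the berth is thus the one that lets it arrive. It remains
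to show that no use of surge and yaw defeats this argument, and that a
skid, which has no actuator, can be made to end exactly at a berth whose
future motion is unknown.

\paragraph{What exact docking requires.}
We ask that
(D1) the three pose errors and the three velocity errors vanish at one
finite time;
(D2) the hulls stay apart until then, and the follower's hull arrive from a
prescribed direction;
(D3) the berth may be offset on a turning leader with another hull; and
(D4) the only inputs be a bounded surge force and yaw moment, computed
without knowledge of the leader's future.

\paragraph{Tracking and underway docking: (D4), but not (D1).}
The tracking laws of \citet{pn}, \citet{jiang} and \citet{djp} converge
asymptotically to a motion that the follower's own hull can perform.
\citet{bl} guide a vehicle to a mother ship on a straight course.
\citet{kyrkjebo} keep station beside a turning ship with the help of sway
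thrust. The closest work is \citet{kp}. It treats (D3) for sufficiently
slow turns, with a residual heading error, and it prescribes the direction
of arrival of the zero-sideslip point of \citet{pk}. The extent of the
hulls is not part of its model.

\paragraph{Motion planning: (D1) and contact avoidance, for known targets.}
The vessel is small-time locally controllable at rest \citep{reyhanoglu}.
Underactuated mechanisms can be moved between rest configurations among
fixed obstacles \citep{lynch,bullo}. These results concern targets with
free space all around them, whereas a berth is on the boundary of the free
space and is usually not a relative equilibrium. Numerical planners compute
berthing trajectories \citep{mwange}, but do not characterize the berths
that can be reached.

\paragraph{Finite-time arrival by feedback: (D1) in part.}
\citet{wk} capture a unicycle in finite time with a prescribed alignment
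and at a higher speed. \citet{breeden} dock a spacecraft with the contact
speed inside a tolerance. Neither has an unactuated velocity to match.

\paragraph{Gap.}
We know of no result that achieves (D1)--(D4), or that identifies the
leaders and berths for which they can be achieved.

\paragraph{Contributions.}
The results are for the vessel model of \citet{pk} and \citet{kp}.
\begin{itemize}

\item \emph{A criterion for exact docking from the side.} For a
sufficiently smooth, measured and nondegenerate leader motion, (D1)--(D4)
can be met from an unobstructed direction on a given side if and only if
the defect points to that side at some time (Theorem~\ref{thm:main}). The
leader's speed need not be positive and its turns need not be slow. The law
is switched, and its initial pulses may be large. Identical ships can be
docked flush and abeam exactly when the leader turns
(Corollary~\ref{cor:sister}).

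\item \emph{Obstructions for every control law.} Alongside a quay in still
water, or a leader on a straight course with zero defect, a contact-free
approach with bounded inputs is at best exponential. If the defect points
toward the leader and stays away from zero, the error cannot even converge
(Theorem~\ref{thm:obs}).

\item \emph{Static feedback for the last stage.} We normalize the errors by
powers of the time in which the defect would stop the skid. Near the berth,
backstepping in these errors gives an explicit time-invariant feedback with
a strict Lyapunov function. The six errors vanish exactly despite bounded
surge and yaw disturbances and an unknown bounded rate of the defect
(Theorem~\ref{thm:fb}).

\item \emph{The cost of an unpredictable leader.} Near a steady turn, a
defect that changes unpredictably at a rate up to $L$ demands a relative
acceleration of the order of $L$. A follower with too little is evaded
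forever, by a sway motion of arbitrarily small amplitude
(Theorem~\ref{thm:ev}).

\end{itemize}

\subsection*{Nomenclature}

\begin{tabular}{@{}ll}
$u,\ v,\ r$ & Surge speed, sway speed and yaw rate of the follower.\\
$u_o,\ v_o,\ \re$ & The same for the berth; $\tu=u-u_o$, $\tv=v-v_o$, $\tr=r-\re$.\\
$q=(x,y,\theta)$ & Pose of the follower in the frame of the berth.\\
$\zeta=(q,\tu,\tv,\tr)$ & Docking error.\\
$p,\ \nu,\ a$ & Actuated errors $p=(x,\theta)$, $\nu=(\tu,\tr)$; relative acceleration $a=\dot\nu$.\\
$\Delta,\ z,\ s$ & Sway defect; skid speed; stopping time $s=-z/\Delta$.\\
$b$ & Gain from $p$ to the lateral velocity.\\
$\F,\ \alpha$ & Set of contact-free poses; slope of arrival.\\
$E,\ P,\ N$ & Normalized errors in $y$, $p$ and $\nu$.
\end{tabular}

\section{Ship model, sway defect and skid speed}\label{sec:model}

At its pivot point the follower obeys
\begin{equation}
\dot u=f_u(u,v,r)+\tau_u,\qquad
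\dot v=Y_0v+X(u)\,r,\qquad
\dot r=f_r(u,v,r)+\tau_r,
\label{eq:ship}
\end{equation}
with $X(u)=X_0+X_1u$. Hydrodynamic interaction between the hulls is not
modeled. The \emph{berth} is the pose, fixed to the leader, that the
follower has when docked. Its \emph{sway defect} is
\begin{equation}
\Delta(t)=Y_0v_o+X(u_o)\,\re-\dot v_o .
\label{eq:defect}
\end{equation}

\begin{assumption}\label{as:hull}
$X_1<0$, $Y_0<0$, and $f_u$, $f_r$ are locally Lipschitz.
\end{assumption}

\begin{assumption}\label{as:leader}
The signals $u_o$, $v_o$, $\re$ and $\Delta$ are bounded and Lipschitz,
with known bounds and Lipschitz constants.
\end{assumption}

No model of the leader is assumed. If the leader does obey the sway
equation in \eqref{eq:ship}, and the berth has the leader's heading and
lies at the distance $d$ from its pivot point and at the angle $\beta$ from
its heading, then $u_o=u_{\rm e}-\re d\sin\beta$,
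$v_o=v_{\rm e}+\re d\cos\beta$, and
\begin{equation}
\Delta=-d\,\bigl[(\dre-Y_0\re)\cos\beta+X_1\re^2\sin\beta\bigr].
\label{eq:equal}
\end{equation}
\citet{kp} show that the berth can be held if and only if this expression
vanishes identically. Here we use its sign.

In the frame of the berth, with $x$ along its heading,
\begin{subequations}\label{eq:model}
\begin{align}
\dot x&=u\cos\theta-v\sin\theta-u_o+\re y,\\
\dot y&=u\sin\theta+v\cos\theta-v_o-\re x,\\
\dot\theta&=\tr,\\
\dot{\tv}&=\Delta+Y_0\tv+X(u)\,\tr+X_1\re\tu,\label{eq:mv}\\
\dot\nu&=a=(f_u+\tau_u-\dot u_o,\ f_r+\tau_r-\dre).\label{eq:ma}
\end{align}
\end{subequations}
A \emph{motion} is a solution of \eqref{eq:model} with $a$ measurable and
bounded on bounded intervals. Equivalently, $\tau_u$ and $\tau_r$ have
these properties. The hulls are compact sets with nonempty interior, and
$\F\subset\R^2\times S^1$ is the open set of poses at which they are
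disjoint.

\begin{definition}[Exact docking]\label{def:dock}
A motion on $[t_0,T]$, $T>t_0$, \emph{docks exactly} at $T$ if $q(t)\in\F$
for $t<T$ and $\zeta(T)=0$. It does so \emph{with slope} $\alpha\in\R^2$ if
$y(t)>0$ for $t<T$ close to $T$, and $p(t)/y(t)\to\alpha$ as $t\to T$. The
slope $\alpha$ is \emph{clear} if $\F$ contains, for some $\varepsilon>0$,
the cone
\begin{equation}
K=\{q:\ 0<y<\varepsilon,\ |p-\alpha y|<\varepsilon y\}.
\label{eq:cone}
\end{equation}
The connected component of $\F$ that contains $K$ is denoted by
$\F_\alpha$.
\end{definition}

The slope $\alpha=0$ is arrival from abeam with parallel hulls, and the
slopes $(\alpha_1,0)$ give all other bearings on the side $y>0$. The model
is unchanged when $y$, $\theta$, $v$, $r$, $v_o$, $\re$, $\Delta$ and $a_2$
all change sign. Every statement below therefore holds for the side $y<0$
with $-\Delta$ in place of $\Delta$.

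We call the berth \emph{alongside} if both hulls are convex, the follower's
pivot point is interior to its hull, and at $q=0$ the hulls touch without
overlapping, along a segment that is parallel to the $x$-axis, lies in
$y<0$, and extends both ahead and astern of that pivot point.

\begin{lemma}[Alongside berth]\label{lem:geo}
For an alongside berth, $\F$ is connected, and there are
$\kappa,\ell_M,\varepsilon_0>0$ such that, for $|q|\le\varepsilon_0$,
\begin{equation}
y>\ell_M|\theta|\quad\Longrightarrow\quad q\in\F
\quad\Longrightarrow\quad|\theta|<\kappa y .
\label{eq:wedge}
\end{equation}
In particular, every slope $(\alpha_1,0)$ is clear.
\end{lemma}

The proof is in Appendix~\ref{app:obs}. The velocities $\tu$ and $\tr$
enter the sway equation \eqref{eq:mv}, and the clearance between the hulls
does not bound them. We remove them by introducing the \emph{skid speed}
\begin{equation}
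z=\tv-X(u)\,\theta-X_1\re x .
\label{eq:z}
\end{equation}
Differentiation along \eqref{eq:model} gives, without approximation,
\begin{equation}
\dot x=\tu+R_x,\qquad\dot y=z+R_y,\qquad\dot z=\Delta+Y_0z+R_z,
\label{eq:skid}
\end{equation}
where
\begin{subequations}\label{eq:R}
\begin{align}
R_x&=u(\cos\theta-1)-v\sin\theta+\re y,\\
R_y&=u\sin\theta+X(u)\,\theta+v(\cos\theta-1)+(X_1-1)\re x,\\
R_z&=\bigl(Y_0X(u)-X_1\dot u\bigr)\theta+X_1(Y_0\re-\dre)\,x-X_1\re R_x .
\end{align}
\end{subequations}
These remainders vanish with the pose error alone. Let
\begin{equation}
b(t)=\bigl((X_1-1)\,\re,\ \ u_o+X(u_o)\bigr).
\label{eq:b}
\end{equation}
For $|\zeta|\le1$ and $|a|\le A$, with $C$ depending only on $A$, the hull
coefficients and the constants of Assumption~\ref{as:leader},
\begin{equation}
|R_x|+|R_y|+|R_z|\le C|q|,\qquad|R_y-b\cdot p|\le C|q|\,|\zeta| .
\label{eq:Rb}
\end{equation}
On an interval on which $\re\equiv0$, also $|R_y|+|R_z|\le C|\theta|$.

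By \eqref{eq:Rb}, the follower can adjust its skid through $b\cdot p$. The
vector $b$ is nonzero whenever the leader turns, because $X_1<0$. It is
also nonzero under the condition $u_o+X(u_o)>0$ that \citet{kp} impose for
offset docking.

\section{Obstructions to docking (Theorem \ref{thm:obs})}\label{sec:obs}

\begin{lemma}[Last part of every approach]\label{lem:last}
Let Assumptions \ref{as:hull} and \ref{as:leader} hold and let $A>0$. There
are $C,h_0>0$ such that every motion with $|a|\le A$ on $[t,T]$,
$\sigma=T-t\le h_0$ and $|\zeta(T)|\le\sigma^3$ satisfies
$|\zeta(t)|\le C\sigma$, $|q(t)|\le C\sigma^2$ and
\begin{equation}
|z(t)+\Delta(T)\sigma|\le C\sigma^2,\qquad
\bigl|y(t)-\tfrac12\Delta(T)\sigma^2\bigr|\le C\sigma^3,\qquad
|p(t)|\le\tfrac12A\sigma^2+C\sigma^3 .
\label{eq:last}
\end{equation}
\end{lemma}

\begin{theorem}[Obstructions without outward defect]\label{thm:obs}
Let Assumptions \ref{as:hull} and \ref{as:leader} hold, and consider
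motions with $|a|\le A$.
\begin{enumerate}
\item[(i)] For each $\kappa>0$ there are $c,C>0$ with the following
property. Let $\Delta\le0$, $|\zeta|\le1$ and $|\theta|\le\kappa y$ on
$[t_0,t_1]$, and let either $|x|\le\kappa y$ on $[t_0,t_1]$ or $\re\equiv0$
on $[t_0,t_1]$. Then
\begin{equation}
|\zeta(t_1)|\ge c\,y(t_0)\exp\bigl(-C(t_1-t_0)\bigr).
\label{eq:lower}
\end{equation}
\item[(ii)] Let the berth be alongside. For each $\Delta_m>0$ there is
$h>0$ such that $|\zeta(T)|>h^3$ whenever $\Delta(T)\le-\Delta_m$ and
$q(t)\in\F$ on $[T-h,T)$.
\end{enumerate}
\end{theorem}

The proofs are in Appendix~\ref{app:obs}. By (i) and \eqref{eq:wedge},
exact docking alongside is impossible on a straight course with
$\Delta=0$, although such a berth can be held forever. This includes a quay
in still water. An exponential approach is possible there, by the pure skid
$p\equiv0$, $\tv=Y_0y$. By (ii), at a berth with an inward defect, a
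follower that reaches the docked pose without earlier contact does so with
an impact, whose speed has a lower bound that depends on $A$ but not on the
control law.

\section{Static feedback for the last stage (Theorem \ref{thm:fb})}\label{sec:fb}

\subsection{Model normalized by the stopping time}

Let $\Delta>0$ and $z<0$. The defect alone would stop the skid in the time
\begin{equation}
s=-z/\Delta
\label{eq:s}
\end{equation}
and over the distance $\Delta s^2/2$. Let $j(t)$ be the follower's estimate
of $\dot\Delta$, where $j\equiv0$ is allowed, and define
\begin{equation}
E=\frac{y-\Delta s^2/2}{s^3}+\frac{(b\cdot\alpha-2Y_0)\Delta+j}{6},\qquad
P=\frac{p}{s^2}-\frac{\alpha\Delta}{2},\qquad
N=\frac{\nu}{s}+\alpha\Delta .
\label{eq:norm}
\end{equation}
At each time, $(s,E,P,N)$ are coordinates on the set $z<0$. We call the
curve $E=0$, $P=N=0$ the \emph{glide path}. It ends at $\zeta=0$ with the
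slope $\alpha$. With a prime for $s\,\dd/\dd t$, and for bounded $E$, $P$,
$N$, $a$, the model is
\begin{subequations}\label{eq:nmodel}
\begin{align}
s'&=-s+O(s^2),\label{eq:ns}\\
E'&=3E+b\cdot P+w_0+O(s),\qquad w_0=\tfrac12(\dot\Delta-j),\label{eq:nE}\\
P'&=2P+N+O(s),\label{eq:nP}\\
N'&=N+a-\alpha\Delta+O(s).\label{eq:nN}
\end{align}
\end{subequations}
The unactuated velocity has become a clock, which runs down without
control. The other five errors form an unstable chain, which is
controllable if $b\ne0$.

\subsection{Control law and stability estimate}

Choose $n(t)\in\R^2$ with $b\cdot n=1$, for example $n=b/|b|^2$. With a
gain $k>0$ and $\bar k=k+3$, the backstepping errors are
\begin{equation}
\xi_1=P+\bar k\,nE,\qquad
\xi_2=Q+\bar k\,n\,(b\cdot\xi_1),\qquad\text{where } Q=N+(k+2)P .
\label{eq:xi}
\end{equation}
With a positive constant $b_M\ge\sup|b|$, the Lyapunov function is
\begin{equation}
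V=s+|\Theta|^2,\qquad\Theta=\bigl(k^2E/b_M,\ k\,\xi_1,\ \xi_2\bigr).
\label{eq:V}
\end{equation}

\begin{theorem}[Six errors brought to zero by static feedback]\label{thm:fb}
Let Assumptions \ref{as:hull} and \ref{as:leader} hold. Fix
$\alpha\in\R^2$, $k,\Delta_m,V_M>0$, $w_M\ge0$, and bounds on the
magnitudes and the Lipschitz constants of $n$ and $j$. Consider
\eqref{eq:model} under the feedback
\begin{equation}
a=\alpha\Delta-(k+1)N-(k+2)Q-\bar k\,n\,(b\cdot\xi_2)+w_a(t),
\label{eq:law}
\end{equation}
where $w_a$ is a measurable disturbance and $w=(w_0,w_a)$ satisfies
$|w|\le w_M$. There is $s_0>0$ with the following property. Let
$0<s(t_0)\le s_0$ and $V(t_0)\le V_M$, and let $\Delta\ge\Delta_m$ and
$b\cdot n=1$ on $[t_0,t_0+2s(t_0)]$. Then the solution exists and is unique
up to a time $T\le t_0+2s(t_0)$, the stopping time $s$ decreases to zero at
$T$, and $\zeta(T)=0$. On $[t_0,T)$, with $\mu=\min\{1,k\}/6$,
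\begin{subequations}\label{eq:claims}
\begin{gather}
V(t)\le V(t_0)\bigl(s(t)/s(t_0)\bigr)^{\mu}+\Gamma w_M^2,\label{eq:c1}\\
\tfrac14\Delta s^2\le y\le\Delta s^2,\qquad
|p/y-\alpha|+|a-\alpha\Delta|\le C_0\bigl(\sqrt V+w_M\bigr).\label{eq:c2}
\end{gather}
If the second components of $n$, $\alpha$ and $w_a$ are zero, then also
\begin{equation}
(\theta/y)^2\le C_0^2\,V(t_0)\bigl(s(t)/s(t_0)\bigr)^{\mu}.\label{eq:c3}
\end{equation}
\end{subequations}
The constants $\Gamma$, $C_0$ depend only on $k$, $\alpha$, $\Delta_m$,
$b_M$ and the bound on $|n|$.
\end{theorem}

The proof is in Appendix~\ref{app:fb}. The surge force and the yaw moment
follow from \eqref{eq:ma}. Bounded errors in $f_u$, $f_r$, $\dot u_o$ and
$\dre$ are part of $w_a$. They perturb the slope, but not the equality
$\zeta(T)=0$.

The estimates exclude contact in two situations. If $\alpha$ is clear and
$V(t_0)$ and $w_M$ are small, the pose stays in the cone \eqref{eq:cone},
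and for $w=0$ the follower arrives with the slope $\alpha$. Alongside a
turning leader, one can take $\alpha=0$ and $n=(1/b_1,0)$. The yaw moment
then keeps the hulls parallel, while the surge force steers the skid
through the Coriolis coupling. By \eqref{eq:c3} and \eqref{eq:wedge}, if
there is no yaw disturbance, the docking is then free of contact for small
$V(t_0)$, however large $w_M$ is.

\begin{remark}[Error in the sway equation]
Let an unknown term $w_v$ with $|w_v|\le\epsilon<s(t_0)$ be added to
\eqref{eq:mv}. While $s\ge\epsilon$, its only effect on \eqref{eq:nmodel},
apart from the constants in the remainders, is to add $w_v/s$ to $w_0$.
With $w_M+1$ in place of $w_M$, the estimates therefore hold until
$s=\epsilon$. At that time the pose error is $O(\epsilon^2)$ and the
velocity error is $O(\epsilon)$.
\end{remark}

\section{Criterion for exact docking (Theorem \ref{thm:main})}\label{sec:main}

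The follower still has to reach the glide path, and the defect may be
positive only briefly.

\begin{lemma}[Transfer]\label{lem:tr}
Let Assumptions \ref{as:hull} and \ref{as:leader} hold, let the poses of
the states $\zeta_0$, $\zeta_1$ lie in one connected component of $\F$, and
let $\varepsilon>0$. There is a smooth profile of $(u,r)$, of duration less
than $\varepsilon$, that takes $\zeta(t_0)=\zeta_0$ to within $\varepsilon$
of $\zeta_1$ with $q\in\F$ throughout. The profile depends on the leader's
motion only through $u_o(t_0)$, $v_o(t_0)$, $\re(t_0)$ and the constants of
Assumption~\ref{as:leader}.
\end{lemma}

For a threshold $\delta>0$, the causal law $\mathcal L_\delta$ has three
stages. Its constants are specified in Appendix~\ref{app:main}.
\begin{enumerate}
\item Stay near a fixed pose in $\F_\alpha$, by repeated transfers, until
$\min\{\Delta,|b|\}\ge2\delta$.
\item Transfer to a neighborhood of a point of the glide path.
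\item Apply \eqref{eq:law} with $n=b/|b|^2$ and $j=\dot\Delta$.
\end{enumerate}

\begin{theorem}[Necessary and sufficient condition]\label{thm:main}
Let Assumptions \ref{as:hull} and \ref{as:leader} hold, and let
$\dot\Delta$ be Lipschitz with a known constant. Let the follower be
undisturbed and measure $\zeta$, $u_o$, $v_o$, $\re$, $\dot u_o$, $\dre$,
$\Delta$ and $\dot\Delta$. Let $\alpha$ be clear, let $I=(t_0,t_1)$ with
$t_1\le\infty$, and let $b(t)\ne0$ at each $t\in I$ with $\Delta(t)>0$.
Then the following are equivalent.
\begin{enumerate}
\item[(a)] $\Delta(t)>0$ for some $t\in I$.
\item[(b)] Some motion docks exactly with slope $\alpha$ at a time in $I$.
Its initial state and inputs may depend on the leader's entire future.
\item[(c)] For every sufficiently small $\delta>0$ and every state
$\zeta(t_0)$ with pose in $\F_\alpha$, the law $\mathcal L_\delta$ has
bounded inputs and docks exactly with slope $\alpha$ at a time in $I$.
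\end{enumerate}
\end{theorem}

For identical ships side by side, neither the direction of arrival nor $b$
has to be restricted.

\begin{corollary}[Identical ships side by side]\label{cor:sister}
Let the leader obey the sway equation in \eqref{eq:ship}, and let the berth
be alongside, with the leader's heading, $\beta=\pi/2$ and $d>0$. Let
Assumptions \ref{as:hull} and \ref{as:leader} hold, let $\dre$ be Lipschitz
with a known constant, and let the follower be undisturbed and have the
measurements of Theorem~\ref{thm:main}. If $\re\equiv0$ on $I$, no motion
docks exactly at a time in $I$. Otherwise, for $\alpha=0$ and all
sufficiently small $\delta$, the law $\mathcal L_\delta$ docks exactly at a
time in $I$ from every contact-free initial state.
\end{corollary}

By \eqref{eq:equal}, the defect in this case is $\Delta=|X_1|\,d\,\re^2$,
so a turn in either direction suffices. A follower on the outside of the
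turn is faster than the leader and slips outward more. A follower on the
inside is slower and slips outward less. Both drift away from the leader.

The pulses of Lemma~\ref{lem:tr} grow as the window or the clearance
shrinks, and (c) makes no claim for a given actuator limit. Near the berth,
the effect of such a limit is known up to the boundary case.

\begin{proposition}[Arrival under an acceleration limit]\label{prop:lim}
Let the hypotheses of Theorem~\ref{thm:main} hold and let $A>0$. If a
motion with $|a|\le A$ docks exactly at $T$ and $\Delta(T)>0$, then
$\limsup_{t\to T}|p|/y\le A/\Delta(T)$. Conversely, if $t\in I$,
$\Delta(t)>0$ and $|\alpha|<A/\Delta(t)$, then from a nonempty open set of
states at the time $t$, Stage~3 docks exactly with slope $\alpha$ and
$|a|<A$.
\end{proposition}

The proofs are in Appendix~\ref{app:main}. The last stage of an arrival
from abeam thus needs only an arbitrarily small margin over the surge and
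yaw accelerations of the berth. Exact docking from dead astern, on the
other hand, is impossible at a time at which $\Delta\ne0$.

\section{Docking to an unpredictable leader (Theorem \ref{thm:ev})}\label{sec:ev}

Let $u_o$ and $\re\ne0$ be constant, and let the follower know about the
future defect only that $\Delta\ge\Delta_m$ and $|\dot\Delta|\le L$. By
Theorem~\ref{thm:fb} with $\alpha=0$, $j=0$ and $n=(1/b_1,0)$, it docks
exactly at an alongside berth from all states with $z<0$ and small
$V(t_0)$, with
\begin{equation}
|a|\le C_0\bigl(\sqrt{V(t_0)}+\tfrac12(1+\sqrt\Gamma)\,L\bigr).
\label{eq:upper}
\end{equation}
The term proportional to $L$ cannot be avoided by any causal law, if the
leader can move in sway, by thrusters or under environmental loads.

\begin{theorem}[Evasion by small sway motion]\label{thm:ev}
Let Assumption~\ref{as:hull} hold, let $u_o$ and $\re$ be constant, and let
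$\Delta_0>0$, $A>0$ and $L>\frac43|b|A$. Let
$v_o(0)=\bar v=(\Delta_0-X(u_o)\re)/Y_0$ and
\begin{equation}
H=y-\frac{z^2}{2\Delta_0}+\frac{Y_0z^3}{3\Delta_0^2}.
\label{eq:H}
\end{equation}
On each interval $[t_i,t_{i+1}]$, $t_i=ih$, let the leader move in sway so
that
\begin{equation}
\Delta(t)=\Delta_0+\varsigma_i\,L\min\{t-t_i,\ t_{i+1}-t\},
\label{eq:tent}
\end{equation}
where $\varsigma_i=1$ if $H(t_i)\ge0$ and $\varsigma_i=-1$ otherwise. Then
$|v_o-\bar v|\le Lh/(2|Y_0|)$ and, for all sufficiently small $h>0$, every
motion with $|a|\le A$ satisfies $\zeta(t)\ne0$ for all $t>0$.
\end{theorem}

The proof is in Appendix~\ref{app:ev}. By \eqref{eq:upper} and
Theorem~\ref{thm:ev}, the infimum of the limits $A$ under which docking can
be guaranteed from some initial state lies between $3L/(4|b|)$ and
$C_0(1+\sqrt\Gamma)L/2$. For each exponent $\gamma<1$, the H\"older norm of
$\Delta-\Delta_0$ in \eqref{eq:tent} is $O(h^{1-\gamma})$. Hence no limit
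$A$ suffices if the Lipschitz bound on $\Delta$ in
Assumption~\ref{as:leader} is weakened to a H\"older bound.

\section{Conclusions}

Under the hypotheses of Theorem~\ref{thm:main}, the sign of the sway defect
decides whether a vessel without sway actuation can dock exactly from a
given side. A straight course, on which a berth is easiest to hold, does
not allow identical ships to come flush together in finite time without
earlier contact. A turn does.

We have not determined the full set of states from which docking is
possible under a given actuator limit. Nor have we classified the arrivals
with $|p|/|y|$ unbounded at a zero of the defect, except alongside on a
straight course. The design draws on three lines of work.

\paragraph{Underway docking.}
The offset berth, the expression \eqref{eq:equal}, and the division of
different errors by different powers of a vanishing weight are from
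\citet{kp}. A broadside arrival by skidding, in infinite time, is observed
in \citet[Remark~4]{pk}. We take the weight from the unactuated velocity,
and let the defect end the skid.

\paragraph{Finite-time feedback.}
Scaling by a time to go is the method of \citet{korobov} and of
prescribed-time control \citep{song}, and \citet{wk} dilate time by the
range. In our design the clock is driven by the leader's motion, and it
runs down only for one sign of the defect.

\paragraph{Planning and evasion.}
The path in Lemma~\ref{lem:tr} follows the kinematic approach of
\citet{lynch} and \citet{bullo}. We traverse it quickly, so that the leader
hardly moves, and set the sway speed by a joint surge and yaw pulse. The
idea of escaping by dominance in one direction, used in
Theorem~\ref{thm:ev}, goes back to \citet{pontryagin}.

\appendix

\section{Proof of Lemmas \ref{lem:geo}, \ref{lem:last} and Theorem \ref{thm:obs}}\label{app:obs}

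Differential relations hold almost everywhere, and $C$ denotes constants
that may change from line to line.

\emph{Proof of Lemma~\ref{lem:geo}.} For each $\theta$, the positions at
which the hulls meet form a compact convex subset of one fixed disc. The
complement of this subset is connected and contains the exterior of the
disc, so $\F$ is connected.

Let the contact segment contain $[-2\ell,2\ell]\times\{-\ell_b\}$, with
$\ell,\ell_b>0$. By convexity, its line separates the hulls at $q=0$, and
near the points $(\pm\ell,-\ell_b)$ the leader's hull coincides with the
half-plane below that line. At the pose $q$, the points $(\pm\ell,-\ell_b)$
of the follower have the ordinates $y\pm\ell\sin\theta-\ell_b\cos\theta$.
For small $q\in\F$ both exceed $-\ell_b$, so
\[
y>\ell|\sin\theta|-\ell_b(1-\cos\theta)\ge\ell|\theta|/2 .
\]
Conversely, let $\ell_M$ bound the distance from the follower's pivot point
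to the points of its hull. For $|\theta|<\pi/2$ these points have ordinates
of at least $y-\ell_M|\theta|-\ell_b$. Hence $y>\ell_M|\theta|$ implies
$q\in\F$. \hfill$\square$

\medskip
\emph{Proof of Lemma~\ref{lem:last}.} For $|\zeta|\le1$, \eqref{eq:model}
gives $|\dot\zeta|\le C$ and $|\dot q|\le C|\zeta|$. For small $h_0$,
integration backward from $T$ yields first $|\zeta|\le C\sigma$ and then
$|q|\le C\sigma^2$ on $[t,T]$. By \eqref{eq:skid}, \eqref{eq:Rb} and the
Lipschitz bound on $\Delta$, $\dot z=\Delta(T)+O(\sigma)$ on $[t,T]$.
Therefore, for $t'\in[t,T]$,
\[
z(t')=-\Delta(T)(T-t')+O(\sigma^2),\qquad
\dot y(t')=z(t')+O(\sigma^2),\qquad
|\dot p(t')|\le A(T-t')+O(\sigma^2).
\]
One more integration gives \eqref{eq:last}. \hfill$\square$

\medskip
\emph{Proof of Theorem~\ref{thm:obs}.} (i) In both cases $y\ge0$ and
$|R_y|+|R_z|\le Cy$, by \eqref{eq:Rb} and the sentence after it. Let
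$z_-=\max\{-z,0\}$, which is absolutely continuous. By \eqref{eq:skid},
$\dot y\ge-z_--Cy$. Where $z<0$,
\[
\dot z_-=-\Delta+Y_0z_--R_z\ge-|Y_0|\,z_--Cy,
\]
since $\Delta\le0$. Almost everywhere on the set $z\ge0$ one has
$\dot z_-=0$, so the same lower bound holds there. Hence $W=y+z_-$
satisfies $\dot W\ge-CW$. Since $W(t_0)\ge y(t_0)$ and $W\le C|\zeta|$,
\eqref{eq:lower} follows.

(ii) With $C$ from Lemma~\ref{lem:last}, choose $h\le h_0$ such that
$Ch<\Delta_m/2$ and $Ch^2\le\varepsilon_0$. If $|\zeta(T)|\le h^3$, that
lemma gives $|q(T-h)|\le\varepsilon_0$ and
$y(T-h)\le-\Delta_mh^2/2+Ch^3<0$. By \eqref{eq:wedge}, $q(T-h)\notin\F$, a
contradiction. \hfill$\square$

\section{Proof of Theorem \ref{thm:fb}}\label{app:fb}

We derive the normalized model under a bound on $V$, obtain the Lyapunov
inequality, and then show that the bound persists.

The linear map from $(E,P,N)$ to $\Theta$ is triangular. It and its inverse
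are bounded in terms of $k$, $b_M$ and the bound on $|n|$. Choose $C_w$, in
terms of the same quantities, such that
\[
\bigl|\bigl(k^2w_0/b_M,\ k\bar k\,nw_0,\ \bar k^2nw_0+w_a\bigr)\bigr|\le C_w|w|,
\]
and set
\[
\lambda=\tfrac14\min\{1,k\},\qquad
\Gamma=\frac{8C_w^2}{k\lambda},\qquad
V_\ast=\max\{V_M,\Gamma w_M^2\}+1 .
\]
In Sections~\ref{app:B1} and \ref{app:B2}, $0<s\le s_0\le1$ and
$V\le V_\ast$. The constants in $O(\cdot)$ depend on $V_\ast$ and on the
data of the theorem, but not on $s_0$.

\subsection{Normalized model and target system}\label{app:B1}

The variables $E$, $P$, $N$ are bounded, and so are $a$ and
$E_0=(y-\Delta s^2/2)/s^3$. By \eqref{eq:norm} and \eqref{eq:z},
$|q|=O(s^2)$ and $|\zeta|=O(s)$. For small $s_0$, \eqref{eq:Rb} applies and
gives
\[
\dot z=\Delta-Y_0\Delta s+O(s^2),\qquad
\dot y=-\Delta s+b\cdot p+O(s^3),\qquad
\dot p=\nu+O(s^2).
\]
By \eqref{eq:s},
\begin{equation}
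\dot s=-1+\bigl(Y_0-\dot\Delta/\Delta\bigr)s+O(s^2),\qquad
\frac{\dd}{\dd t}\frac{\Delta s^2}{2}
=-\Delta s+\bigl(Y_0\Delta-\tfrac12\dot\Delta\bigr)s^2+O(s^3).
\label{eq:sdot}
\end{equation}
The first relation gives \eqref{eq:ns}. In the derivative of
$y-\Delta s^2/2$ the terms $-\Delta s$ cancel. With
$p=s^2(P+\alpha\Delta/2)$,
\[
E_0'=3E_0+b\cdot P
+\tfrac12\bigl[(b\cdot\alpha-2Y_0)\Delta+\dot\Delta\bigr]+O(s).
\]
The prime of a Lipschitz signal is $O(s)$, and $E-E_0$ is such a signal.
This gives \eqref{eq:nE}. Likewise $P'=\nu/s+2p/s^2+O(s)$ and
$N'=a+\nu/s+O(s)$, which are \eqref{eq:nP} and \eqref{eq:nN}.

Since $b\cdot n=1$, $b\cdot\xi_1=b\cdot P+\bar kE$. By \eqref{eq:nmodel}
and \eqref{eq:law},
\begin{align*}
P'+kP&=Q+O(s),\\
Q'+kQ&=a-\alpha\Delta+(k+1)N+(k+2)Q+O(s)
=-\bar k\,n\,(b\cdot\xi_2)+w_a+O(s).
\end{align*}
Using $b'=O(s)$ and $n'=O(s)$, we obtain one line after the other the
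target system
\begin{subequations}\label{eq:target}
\begin{align}
E'&=-kE+b\cdot\xi_1+w_0+O(s),\\
\xi_1'&=-k\xi_1+\xi_2+\bar k\,nw_0+O(s),\label{eq:t2}\\
\xi_2'&=-k\xi_2+\bar k^2nw_0+w_a+O(s).\label{eq:t3}
\end{align}
\end{subequations}

\subsection{Lyapunov inequality}\label{app:B2}

Let $\Theta_0$, $\Theta_1$, $\Theta_2$ be the three blocks of $\Theta$. By
\eqref{eq:target}, the cross terms in $\Theta\cdot\Theta'$ are at most
$k|\Theta_1|(|\Theta_0|+|\Theta_2|)\le k|\Theta|^2/\sqrt2$. Hence, for a
constant $C_1$,
\[
\Theta\cdot\Theta'\le-\tfrac k4|\Theta|^2+|\Theta|\,(C_ww_M+C_1s).
\]
Choose $s_0$ so small that $8C_1^2s_0/k\le\frac14$ and, by \eqref{eq:sdot},
$-\frac32\le\dot s\le-\frac12$. Young's inequality gives
\begin{equation}
V'\le-\frac s2-\frac k4|\Theta|^2+\frac8k\bigl(C_w^2w_M^2+C_1^2s^2\bigr)
\le-\lambda\bigl(V-\Gamma w_M^2\bigr).
\label{eq:Vp}
\end{equation}

\subsection{From the normalized errors to docking}

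On $z<0$ the closed loop is locally Lipschitz in $\zeta$ and measurable in
$t$, so it has a unique local solution. While $V\le V_\ast$, the stopping
time decreases at a rate of at least $\frac12$, and \eqref{eq:Vp} gives
$V\le V_\ast-1$. The bound $V\le V_\ast$ therefore persists until $s$
reaches zero, at a time $T\le t_0+2s(t_0)$. Since $|\zeta|=O(s)$,
$\zeta(T)=0$. From $\dot s\ge-\frac32$,
\[
\exp\Bigl(-\int_{t_0}^t\frac{\dd t'}{s(t')}\Bigr)
\le\Bigl(\frac{s(t)}{s(t_0)}\Bigr)^{2/3},
\]
and \eqref{eq:Vp} gives \eqref{eq:c1} with $\mu=2\lambda/3$.

Reduce $s_0$ so that $\sqrt{s_0}\,|E_0|\le\min\{1,\Delta_m/4\}$ whenever
$V\le V_\ast$. Then $y=s^2(\Delta/2+sE_0)$ lies between $\Delta s^2/4$ and
$\Delta s^2$. From $p-\alpha y=s^2(P-\alpha sE_0)$,
\[
|p/y-\alpha|\le\frac4{\Delta_m}\bigl(|P|+|\alpha|\sqrt s\bigr).
\]
Also, $a-\alpha\Delta-w_a$ is linear in $\Theta$, with coefficients bounded
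in terms of $k$, $b_M$ and the bound on $|n|$. This proves \eqref{eq:c2}.

If the second components of $n$, $\alpha$ and $w_a$ are zero, then the
second components of $\xi_1$, $\xi_2$ are $P_2=\theta/s^2$ and $Q_2$, and
$w$ is absent from their equations in \eqref{eq:t2}, \eqref{eq:t3}. The
computation of Section~\ref{app:B2} gives $V_\theta'\le-\lambda V_\theta$
for $V_\theta=s+k^2P_2^2+Q_2^2\le V$. With $|\theta/y|\le4|P_2|/\Delta_m$,
this proves \eqref{eq:c3}. \hfill$\square$

\section{Proof of Lemma \ref{lem:tr}, Theorem \ref{thm:main} and its consequences}\label{app:main}

\emph{Proof of Lemma~\ref{lem:tr}.} We work in the earth-fixed frame that
coincides with the berth at $t_0$. The vector fields
$(\cos\theta,\sin\theta,0)$ and $(0,0,1)$ and their Lie bracket are
independent at every pose. By the Chow--Rashevskii theorem \citep{chow},
any two poses in a connected open set are therefore joined, within the set,
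by finitely many integral curves of the two fields, each traversed in
either direction. Hence there are smooth functions $U$, $\Omega$, supported
in $(0,1)$ and with $U\Omega\equiv0$, such that the solution $\bar q$ of
\[
\dd\bar q/\dd\vartheta=(U\cos\bar\theta,\ U\sin\bar\theta,\ \Omega),
\qquad0\le\vartheta\le2,
\]
joins the pose of $\zeta_0$ to the pose of $\zeta_1$ within $\F$.

Let $(u_1,v_1,r_1)$ be the velocity errors of $\zeta_1$ plus the velocities
of the berth at $t_0$. Let $\bar u$, $\bar r$ be affine in $\vartheta$,
equal to $u(t_0)$, $r(t_0)$ at $\vartheta=0$ and to $u_1$, $r_1$ at
$\vartheta=2$. Let $\phi$ be smooth and supported in $(1,2)$, with
$\int\phi^2=1$. For $t=t_0+h\vartheta$ and a constant $m$, set
\[
u=\bar u+\frac Uh+\frac{\phi}{\sqrt h},\qquad
r=\bar r+\frac\Omega h+\frac{m\,\phi}{\sqrt h}.
\]
Since $U\Omega=U\phi=\Omega\phi=0$, the sway equation becomes
\[
\dd v/\dd\vartheta=hY_0v+X(\bar u)\,\Omega+X_1\bar r\,U+X_1m\,\phi^2+O(\sqrt h).
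\]
Because $X_1\ne0$, we can choose $m$, independently of $h$, such that
\[
v(t_0)+\int_0^1\bigl(X(\bar u)\,\Omega+X_1\bar r\,U\bigr)\dd\vartheta+X_1m=v_1 .
\]
As $h\to0$, $v$ then stays bounded and its final value tends to $v_1$. The
final values of $u$ and $r$ are $u_1$ and $r_1$. Since $hu=U+O(\sqrt h)$,
$hr=\Omega+O(\sqrt h)$ and $hv=O(h)$, the follower's pose converges to
$\bar q$ uniformly in $\vartheta$. In the time $2h$, the pose and the
velocities of the berth change by $O(h)$, uniformly over the leaders of
Assumption~\ref{as:leader}. The path $\bar q$ is compact and $\F$ is open,
so every sufficiently small $h$ has the stated properties. \hfill$\square$

\medskip
\emph{Proof of Theorem~\ref{thm:main}.} Clearly (c) implies (b).

Let (b) hold, with the docking time $T$. On some interval
$[t',T]\subset I$ with $t'<T$ one has $y(t')>0$, $|\zeta|\le1$ and
$|p|\le(|\alpha|+1)y$. If $\Delta\le0$ on $I$, Theorem~\ref{thm:obs}(i)
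gives $\zeta(T)\ne0$. Hence (b) implies (a).

Let (a) hold. The signal $g=\min\{\Delta,|b|\}$ has a known Lipschitz
constant $L_g\ge1$, and $g(\bar t)>0$ for some $\bar t\in I$. Let
$\delta\le g(\bar t)/2$ and $\bar t+\delta<t_1$. The first time
$t_\ast\ge t_0$ at which $g\ge2\delta$ satisfies $t_\ast\le\bar t$, and
\begin{equation}
\Delta\ge\delta,\qquad|b|\ge\delta\qquad
\text{on }[t_\ast,t_\ast+\delta/L_g].
\label{eq:window}
\end{equation}
We show that $\mathcal L_\delta$ docks within this interval.

\emph{Stage 1.} Fix a pose $q_1$ and $\varepsilon_1>0$ such that the closed
ball of radius $2\varepsilon_1$ about $q_1$ lies in $\F_\alpha$. Transfer
to within $\varepsilon_1$ of the state $(q_1,0)$. Then apply $a=0$ for a
fixed time $h_1>0$, so short that the pose cannot leave the ball. Such a
time exists because the right side of \eqref{eq:model} with $a=0$ is
bounded on bounded sets of states. Repeat, and interrupt at $t_\ast$. Each
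complete cycle lasts at least $h_1$, so there are finitely many cycles and
the inputs are bounded. The pose stays in $\F_\alpha$.

\emph{Stage 2.} On the interval \eqref{eq:window}, $n=b/|b|^2$ and
$j=\dot\Delta$ have known bounds and Lipschitz constants. Take $s_0$ and
$C_0$ from Theorem~\ref{thm:fb} for $\Delta_m=\delta$, $V_M=1$, $w_M=0$.
With $\varepsilon$ from \eqref{eq:cone}, choose $V_1>0$ such that
\[
V_1\le\min\Bigl\{1,\ s_0,\ \frac{\delta}{3L_g}\Bigr\},\qquad
C_0\sqrt{V_1}<\varepsilon,\qquad V_1^2\sup|\Delta|<\varepsilon ,
\]
where the known bound is used for $\sup|\Delta|$. By \eqref{eq:c2} and
$s\le V$, every state with $z<0$ and $V<V_1$ has its pose in $K$. Let
$\zeta_1$ be the point of the glide path at the time $t_\ast$ with
$s=V_1/2$. There $V=V_1/2$, so the pose of $\zeta_1$ is in
$K\subset\F_\alpha$. The function $V$ is continuous in
$(\zeta,u_o,\re,\Delta,\dot\Delta)$ where $z<0$, $\Delta>0$ and $b\ne0$,
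and the four signals have known Lipschitz constants. Hence there is
$\varepsilon_2\in(0,\delta/(3L_g)]$, independent of the leader's future,
such that $z<0$ and $V<V_1$ whenever $|\zeta-\zeta_1|<\varepsilon_2$ and
$0\le t-t_\ast<\varepsilon_2$. Transfer to $\zeta_1$ with the tolerance
$\varepsilon_2$.

\emph{Stage 3.} Since $\varepsilon_2+2V_1\le\delta/L_g$,
Theorem~\ref{thm:fb} applies from the end of Stage~2, with $w=0$. By
\eqref{eq:c1}, $V$ stays below $V_1$ and tends to zero. By \eqref{eq:c2},
the pose stays in $K$, the inputs are bounded, and $p/y\to\alpha$. The
docking time lies in $(t_\ast,t_\ast+\delta]\subset I$. The conditions on
$\delta$ did not involve the initial state, so (c) holds. \hfill$\square$

\medskip
\emph{Proof of Corollary~\ref{cor:sister}.} By \eqref{eq:equal},
$\Delta=|X_1|\,d\,\re^2$. Let $\re\equiv0$ on $I$, and let a motion dock
exactly at $T\in I$. By \eqref{eq:wedge}, $|\theta|<\kappa y$, and in
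particular $y>0$, shortly before $T$. Theorem~\ref{thm:obs}(i) gives
$\zeta(T)\ne0$, a contradiction. If $\re$ does not vanish identically on
$I$, then (a) holds, $\dot\Delta$ is Lipschitz, and $b_1\ne0$ wherever
$\Delta>0$. By Lemma~\ref{lem:geo}, $\alpha=0$ is clear and
$\F_\alpha=\F$. Theorem~\ref{thm:main} gives the claim. \hfill$\square$

\medskip
\emph{Proof of Proposition~\ref{prop:lim}.} The first claim follows from
\eqref{eq:last} as $\sigma\to0$. For the second, take $t_\ast=t$ and
$\delta=g(t)/2$ in the proof of Theorem~\ref{thm:main}. The set $z<0$,
$V<V_1$ is open and nonempty, and from it Stage~3 docks within the time
$2V_1$. By \eqref{eq:c2} and the Lipschitz bound on $\Delta$,
$|a|\le|\alpha|\Delta(t)+C_0\sqrt{V_1}+CV_1$, which is less than $A$ for
small $V_1$. \hfill$\square$

\section{Proof of Theorem \ref{thm:ev}}\label{app:ev}

Let $D=\Delta-\Delta_0$, so that $|D|\le Lh/2$. By \eqref{eq:defect},
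$\dot v_o=Y_0(v_o-\bar v)-D$, which gives the bound on $v_o-\bar v$.
Assumption~\ref{as:leader} thus holds with constants that are independent
of $h\le1$ and of the signs $\varsigma_i$. By \eqref{eq:skid} and
\eqref{eq:H},
\begin{equation}
\dot H=R_y+\frac{Y_0^2z^3}{\Delta_0^2}
-\frac{z}{\Delta_0}\Bigl(1-\frac{Y_0z}{\Delta_0}\Bigr)(D+R_z).
\label{eq:Hdot}
\end{equation}
Suppose that $\zeta(T)=0$ for some $T\in(t_i,t_{i+1}]$. Let $S=T-t_i\le h$
and, for $t\in[t_i,T]$, $\sigma=T-t$. For $h\le h_0$, Lemma~\ref{lem:last}
and \eqref{eq:Rb} give
\[
z=-\Delta_0\sigma\bigl(1+O(h)\bigr),\qquad
R_z=O(\sigma^2),\qquad
|R_y|\le\tfrac12|b|A\sigma^2+O(\sigma^3).
\]
By \eqref{eq:tent} and $t_{i+1}\ge T$,
$\varsigma_iD\ge L\min\{S-\sigma,\sigma\}\ge0$. For small $h$,
\eqref{eq:Hdot} therefore yields
\[
\varsigma_i\dot H\ge(1-Ch)\,L\,\sigma\min\{S-\sigma,\sigma\}
-\tfrac12|b|A\sigma^2-C\sigma^3 .
\]
Since $\int_0^S\sigma\min\{S-\sigma,\sigma\}\,\dd\sigma=S^3/8$ and
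$H(T)=0$,
\[
-\varsigma_iH(t_i)\ge S^3\Bigl(\frac L8-\frac{|b|A}{6}-Ch\Bigr).
\]
As $L>\frac43|b|A$, the right side is positive for all $h$ below a bound
that does not depend on $i$ or on the motion. The choice of $\varsigma_i$
makes the left side nonpositive, a contradiction. \hfill$\square$

\end{document}
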